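\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ov}{\overline}

\begin{document}
\title{A short consistency proof for reference-based conditional mean imputation by sequential linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reference-based imputation is widely used to estimate treatment policy effects in trials with incomplete longitudinal outcomes. Yiu (2023) implemented it deterministically by sequential linear regression (SLR) and argued, through three lemmas and a further induction, that the resulting estimator has the same limit as the complete data estimator. We give a shorter proof. Once each patient's mean trajectory is subtracted, the imputation rules reduce to a single linear recursion, and one lemma about its residuals verifies every normal equation. Both arms, jump to reference, copy increments in reference and the hypothetical estimand are handled together. The original claim is false under its missing data assumptions as printed. We therefore state the conditions that its proof uses implicitly, and show by exact counterexamples that none can be omitted. Our proof also covers arbitrary patterns that are missing completely at random, where two of the original lemmas fail but the conclusion remains true.
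\end{abstract}

\section{Introduction}
The ICH E9 addendum on estimands \cite{ICH} asks trialists to say how events such as treatment discontinuation enter the definition of a treatment effect. Under the treatment policy strategy, outcomes after discontinuation count towards that effect, although many of them are never recorded. Reference-based imputation \cite{Carpenter} fills in these outcomes with the help of the control arm, commonly by assuming jump to reference (J2R) or copy increments in reference (CIR). Wolbers et al.\ \cite{Wolbers} made the procedure deterministic by imputing conditional means from a mixed model. Yiu \cite{Yiu} then reduced its computational cost by replacing the mixed model with sequential linear regression (SLR).

The main theoretical claim of \cite[Section 6]{Yiu} is that the SLR estimator has the same probability limit as the complete data estimator. The argument given there, which is the only one we know of, consists of four inductions. They concern, in turn, conditional means given the observed history, consistency of the fitted coefficients, the hypothetical means and the treatment policy means.

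In this article, we instead write down the limit of the whole procedure and check that it solves the normal equations. The fitted slopes need not be consistent for this to work. Two of the ideas we use come from earlier work. Writing a completed outcome as a prediction plus an observed residual is the device behind the linear increments methods of \cite{Diggle} and \cite{Aalen}, whose validity for non-monotone data was examined in \cite{Seaman}. Splitting a reference-based imputation into a mean trajectory and a selection term is done in \cite{White}, where it is also noted that the choice of slopes is immaterial in the absence of selection.

We obtain the entire conclusion of \cite{Yiu}, at every visit, with or without covariate adjustment, and allowing for missing baseline outcomes and observed off-treatment outcomes. We do not obtain it from the missing data assumptions exactly as printed there, because under those assumptions it is false. The necessary repairs are identified after Assumption~\ref{A:mis}.

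Sections~\ref{S:set} and~\ref{S:ass} give the notation and assumptions, and Section~\ref{S:est} recalls the estimator. Section~\ref{S:just} contains the theorem and its proof. Section~\ref{S:ex} presents the counterexamples, which the proof does not use, and Section~\ref{S:disc} is a brief discussion.

\section{Setting}\label{S:set}
There are $n$ independent and identically distributed patients, and we suppress the patient index. Each has fully observed baseline covariates $X$, an assigned arm $Z$ ($1$ for active, $0$ for control) and outcomes $Y_0,\ldots,Y_M$. We set $R_j=1$ if $Y_j$ is observed and $R_j=0$ otherwise. The first visit without the assigned treatment is $D\in\{0,\ldots,M+1\}$, with $D=M+1$ for patients who never stop. An overline denotes a history, as in $\ov Y_j=(Y_0,\ldots,Y_j)$, and histories with index $-1$ are empty. All variables have finite second moments.

Let $W_j(z)$ be the potential outcome under uninterrupted treatment $z$, so that $Y_j=W_j(Z)$ for $j<D$. The baseline outcome precedes treatment, so $Y_0=W_0(0)=W_0(1)$; this matters only when $D=0$. We abbreviate
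\[
B=(X,Z,D),\qquad T_0=1,\qquad T_j=\mathbf 1(j<D)\ \ (j\geq1),\qquad A_j=ZT_j .
\]
Thus $A_j$ differs from $Z$ only at follow-up visits after discontinuation of the active treatment.

\section{Assumptions}\label{S:ass}
We refer to the five assumptions of \cite{Yiu} as A1--A5. Our first two are randomization, which is the basis of A1, and A4, applied within each arm as in \cite{Yiu}.

\begin{assumption}[Randomization]\label{A:rand}
Treatment is assigned at random, with $0<\Pr(Z=1)<1$.
\end{assumption}
The treatment policy estimand at visit $j$ is then $E[Y_j\mid Z=1]-E[Y_j\mid Z=0]$. The hypothetical estimand $E[W_j(1)-W_j(0)]$ is the same contrast with $W_j(Z)$ in place of $Y_j$.

\begin{assumption}[Linear model under uninterrupted treatment]\label{A:lin}
There are affine functions $\alpha_j(z)$ of $X$ and constant vectors $\beta_j(z)$ such that
\[
E[W_j(z)\mid \ov W_{j-1}(z),X,Z=z,D]=\alpha_j(z)+\beta_j(z)\cdot\ov W_{j-1}(z).
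\]
\end{assumption}
Taking expectations, the means $\mu_j(z)=E[W_j(z)\mid X]$ satisfy $\mu_j(z)=\alpha_j(z)+\beta_j(z)\cdot\ov\mu_{j-1}(z)$, so they are affine in $X$. Put $\mu_{-1}(z)=0$, and let $\kappa=0$ for J2R and $\kappa=1$ for CIR. The patient's mean trajectory is
\begin{equation}\label{E:m}
m_j=\begin{cases}
\mu_j(Z), & j<D,\\
\mu_j(0)+\kappa Z\{\mu_{D-1}(1)-\mu_{D-1}(0)\}, & j\geq D.
\end{cases}
\end{equation}
Note that $\ov m_j=\ov\mu_j(Z)$ whenever $A_j=Z$.

\begin{assumption}[Outcomes after discontinuation]\label{A:ref}
For $j\geq D$,
\[
E[Y_j\mid\ov Y_{j-1},B]=m_j+\beta_j(0)\cdot(\ov Y_{j-1}-\ov m_{j-1}).
\]
\end{assumption}
For $Z=1$ this is A5. For $Z=0$ it says that stopping the control treatment leaves the regression function unchanged, which is how we read the second equality of A2. Define
\[
e_j=Y_j-m_j,\qquad \varepsilon_j=e_j-\beta_j(A_j)\cdot\ov e_{j-1}.
\]
Assumptions~\ref{A:lin} and~\ref{A:ref} give the first identity below, and the second follows by iterating it:
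\begin{equation}\label{E:model}
E[\varepsilon_j\mid\ov Y_{j-1},B]=0,\qquad E[e_j\mid B]=0 .
\end{equation}

To describe the missing data, let $O_j=\{l<j:R_l=1\}$, and write $Y_o=(Y_l)_{l\in o}$ for a fixed set $o$ of visits.

\begin{assumption}[Missing data]\label{A:mis}
One of the following holds.

\noindent\textup{(a)} Missing at random (MAR) without revision. For all $j$ and $o$, wherever $\Pr(O_j=o,R_j=1\mid B)>0$,
\begin{align}
E[Y_j\mid Y_o,B,O_j=o,R_j=1]&=E[Y_j\mid Y_o,B],\label{E:mar}\\
E[Y_l\mid Y_o,B]&=E[Y_l\mid Y_{o\cap[0,l]},B]\qquad(l<j).\label{E:rev}
\end{align}
\noindent\textup{(b)} Missing completely at random (MCAR) given $B$. For all $j$, $E[Y_j\mid B,\ov R_M]=E[Y_j\mid B]$.
\end{assumption}

Condition \eqref{E:mar} is the first equality of A2, imposed in both arms. It strengthens A3, the condition printed for the active arm, in two ways: it applies after discontinuation, and it conditions on $D$ rather than on $D>j$. The last induction in \cite[Section 6]{Yiu} uses both implicitly, since it fixes $D=k$ and treats observed and missing off-treatment outcomes as unselected.

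Condition \eqref{E:rev} says that later observations do not revise the conditional mean of a missed outcome. It is used without being assumed in the inductive step of \cite[Lemma 1]{Yiu}. It is trivial for $l\in o$, so \emph{it holds automatically for monotone missingness}. Assumption~\ref{A:mis} therefore includes the two kinds of mechanism that \cite{Yiu}, following \cite{Robins}, regards as realistic: monotone MAR, and MCAR with arbitrary patterns.

\section{The SLR estimator}\label{S:est}
The estimator of \cite[Section 5]{Yiu} has four steps. All regressions are fitted by least squares.
\begin{enumerate}
\item For $j=0,\ldots,M$ in turn, and in each arm $z$, regress $Y_j$ on $(1,X,\ov H_{j-1})$ among patients with $T_jR_j=1$. Write the fit as $\hat\alpha_j(z)+\hat\beta_j(z)\cdot\ov H_{j-1}$, with $\hat\alpha_j(z)$ affine in $X$. The completed hypothetical outcome is $H_j=Y_j$ if $T_jR_j=1$, and $H_j=\hat\alpha_j(Z)+\hat\beta_j(Z)\cdot\ov H_{j-1}$ otherwise.
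\item In each arm $z$, regress $H_j$ on $(1,X)$ and call the fitted function $\hat\mu_j(z)$. Obtain $\hat m_j$ by substituting these functions in \eqref{E:m}.
\item For $j=0,\ldots,M$ in turn, form the completed treatment policy outcome
\[
C_j=\begin{cases}
Y_j, & R_j=1,\\
\hat\alpha_j(Z)+\hat\beta_j(Z)\cdot\ov C_{j-1}, & R_j=0,\ A_j=Z,\\
\hat m_j+\hat\beta_j(0)\cdot(\ov C_{j-1}-\ov{\hat m}_{j-1}), & R_j=0,\ A_j\neq Z.
\end{cases}
\]
\item Regress $C_j$, or $H_j$ for the hypothetical estimand, on a vector $V$ consisting of $1$, $Z$ and any chosen components of $X$.
\end{enumerate}
In the notation of \cite{Yiu}, $H_j$ is $Y^H_j$, and $C_j$ is $Y_j^{J2R}$ or $Y_j^{CIR}$ according to $\kappa$. We impose the usual rank condition that, for each regression, the cross-product matrix of the regressors divided by $n$ has a nonsingular limit. The proof shows that these limits exist.

\section{Justification for the SLR estimator}\label{S:just}
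\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:rand}--\ref{A:mis} and the rank condition, all fitted coefficients converge in probability. Let $C_j^*$ and $H_j^*$ be the completed outcomes computed with the limiting coefficients. Then, for every $j$,
\begin{equation}\label{E:goal}
E[C_j^*\mid B]=E[Y_j\mid B],\qquad E[H_j^*\mid B]=\mu_j(Z).
\end{equation}
The Step 4 estimators based on $C_j$ and $H_j$ converge in probability to the complete data limits
\[
E[VV^T]^{-1}E[VY_j]\qquad\text{and}\qquad E[VV^T]^{-1}E[VW_j(Z)],
\]
respectively. In particular, $V=(1,Z)$ gives consistent estimators of the treatment policy and hypothetical estimands.
\end{theorem}

The proof rests on one recursion. Given constant slope vectors $b_j(z)$, define successively
\begin{equation}\label{E:rec}
r_j=R_j\{e_j-b_j(A_j)\cdot\ov u_{j-1}\},\qquad u_j=b_j(A_j)\cdot\ov u_{j-1}+r_j .
\end{equation}
That is, $u_j$ is the centered outcome $e_j$ when $R_j=1$, and a linear prediction of it when $R_j=0$.

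\begin{lemma}\label{L:res}
The slopes $b_j(z)$ can be chosen so that, for every $j$,
\begin{equation}\label{E:orth}
E[r_j\mid B]=0,\qquad E[T_jr_j\ov u_{j-1}\mid Z]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Under Assumption~\ref{A:mis}(a), take $b=\beta$. As $r_j=0$ when $R_j=0$, it suffices to consider an event $\{O_j=o,R_j=1\}$ of positive probability given $B$. Put $p_l=E[e_l\mid Y_o,B]$ for $l\leq j$. If $l\in o$, then $p_l=e_l$. If $l\notin o$, then $p_0,\ldots,p_l$ are functions of $(Y_{o\cap[0,l)},B)$ by \eqref{E:rev}, so \eqref{E:model} gives
\[
p_l-\beta_l(A_l)\cdot\ov p_{l-1}=E[\varepsilon_l\mid Y_o,B]=E[\varepsilon_l\mid Y_{o\cap[0,l)},B]=0 .
\]
On our event, $\ov p_{j-1}$ and $\ov u_{j-1}$ therefore obey the same recursion. Hence they are equal, and $r_j=e_j-p_j$. By \eqref{E:mar}, $r_j$ has mean zero given the event and $(Y_o,B)$. These determine $T_j\ov u_{j-1}$, so both identities follow.

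Under Assumption~\ref{A:mis}(b), the first identity holds for any slopes. Indeed, $r_j$ is a linear combination of $e_0,\ldots,e_j$ with weights determined by $(B,\ov R_M)$, and $E[e_l\mid B,\ov R_M]=0$. Since $\ov u_{j-1}$ involves only slopes from earlier visits, we may choose the $b_j(z)$ successively to minimize $E[T_jR_j\{e_j-b_j(z)\cdot\ov u_{j-1}\}^2\mid Z=z]$. The second identity is the normal equation of this problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Each completed outcome is a linear combination of the entries of $(1,X,\ov Y_M)$. Its weights are polynomials in previously fitted coefficients, and they depend on the patient only through the finitely many values of $(Z,D,\ov R_M)$. After division by $n$, the entries of each set of normal equations are thus polynomials in earlier coefficients and finitely many sample means. Take the regressions in order. By the law of large numbers and the rank condition, their coefficients converge in probability to the unique solution of the population normal equations. It is therefore enough to exhibit a solution.

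With the slopes of Lemma~\ref{L:res}, replace
\[
\hat\beta_j(z)\ \text{by}\ b_j(z),\qquad
\hat\mu_j(z)\ \text{by}\ \mu_j(z),\qquad
\hat\alpha_j(z)\ \text{by}\ \mu_j(z)-b_j(z)\cdot\ov\mu_{j-1}(z).
\]
The last two are affine in $X$, as required. Both imputation rules in Step 3 now read $m_j+b_j(A_j)\cdot(\ov C_{j-1}-\ov m_{j-1})$, so
\[
C_j=m_j+u_j .
\]
Likewise, $v_j=H_j-\mu_j(Z)$ equals $u_j$ when $T_j=1$, and $b_j(Z)\cdot\ov v_{j-1}$ when $T_j=0$. By \eqref{E:rec}, both $u_j$ and $v_j$ are linear combinations of $r_0,\ldots,r_j$ with weights determined by $B$. Hence
\begin{equation}\label{E:zero}
E[u_j\mid B]=E[v_j\mid B]=0 .
\end{equation}
The population normal equations of Steps 1 and 2 become
\[
E[T_jr_j\,(1,X,\ov m_{j-1}+\ov u_{j-1})\mid Z]=0,\qquad E[v_j\,(1,X)\mid Z]=0,
\]
and they hold by \eqref{E:orth} and \eqref{E:zero}. Our substituted values are therefore the limits, and \eqref{E:zero} is \eqref{E:goal}, because $E[Y_j\mid B]=m_j$. Finally, $V$ is a function of $(X,Z)$, so $E[VC_j^*]=E[VY_j]$ and $E[VH_j^*]=E[V\mu_j(Z)]=E[VW_j(Z)]$. This gives the limits in Step 4.
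\end{proof}

\section{Counterexamples under the original assumptions}\label{S:ex}
Assumption~\ref{A:mis}(a) makes three additions to A1--A5, and we give one example for each. Take $M=2$ and no covariates. Let $\xi_0,\xi_1,\xi_2$ be independent and uniform on $[-\sqrt3,\sqrt3]$, so that each has variance one. Unless stated otherwise, whatever treatment is received,
\[
Y_0=\xi_0,\qquad Y_1=\xi_0+\xi_1,\qquad Y_2=\xi_0+\xi_2 .
\]
Control patients are fully observed and never discontinue, and $\beta_2(0)=(1,0)$. The descriptions below concern the active arm, and observation probabilities are conditional on all the other variables. Each example satisfies A1--A5, under both J2R and CIR, as well as the rank condition. The treatment policy estimand at visit 2 is always zero.

\subsection{Missingness after discontinuation}
Let $D$ be 2 or 3 according to an independent fair coin. Everything is observed, except that when $D=2$ the outcome $Y_2$ is observed with probability $1/2+\xi_2/4$. A3 places no restriction on this probability. For $D=2$ we have $C_2^*=\xi_0+R_2\xi_2$, which has mean $1/4$. The estimator therefore converges to $1/8$.

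\subsection{Conditioning on the time of discontinuation}
Take $D$ as above, but let $W_2(1)=\xi_2$. Thus $Y_2=\xi_2$ if $D=3$, while $Y_2=\xi_0+\xi_2$ if $D=2$. Each patient is either fully observed or not observed at all. The probability of the former is $1/2+\xi_0/4$ if $D=2$, and $1/2-\xi_0/4$ if $D=3$. Then \eqref{E:mar} holds at visits 1 and 2, including after discontinuation. A3 holds at visit 0 as well, since the two probabilities average to $1/2$. All fitted intercepts and means tend to zero, and hence so do all imputed values. The estimator converges to $E[R_2Y_2\mid Z=1]=1/8$.

\subsection{Non-monotone missingness}
Suppose that nobody discontinues, $R_0$ is an independent fair coin and $R_1=1$. Let $Y_2$ be observed with probability $\pi=1/2+(1-R_0)Y_1/8$. This depends only on observed data, so \eqref{E:mar} holds. However, \eqref{E:rev} fails, because $E[Y_0\mid Y_1]=Y_1/2$.

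Here $H_0^*=R_0\xi_0$. The limiting coefficients $c$ in the regression of $Y_2$ on $(1,H_0,Y_1)$ solve the normal equations weighted by $2\pi$:
\[
\begin{pmatrix}1&0&1/4\\0&1/2&1/2\\1/4&1/2&2\end{pmatrix}c=\begin{pmatrix}1/8\\1/2\\1\end{pmatrix},
\qquad\text{so}\qquad c=\frac1{46}\begin{pmatrix}2\\31\\15\end{pmatrix}.
\]
The observed residuals have mean zero, as do $H_0^*$ and $Y_1$. The mean of $C_2^*$ is therefore the intercept, and the estimator converges to $1/23$.

If instead $\pi=1/2$, the data are MCAR. The entries $1/4$ and $1/8$ above become zero, and $c=(0,2/3,1/3)^T$. The fitted slopes do not converge to $\beta_2(1)=(1,0)$, contrary to \cite[Lemma 2]{Yiu}. Also, when $Y_0$ is missing, the conditional mean of $Y_2$ is $Y_1/2$, whereas \cite[Lemma 1]{Yiu} gives zero. The treatment effect estimator is nevertheless consistent, by Theorem~\ref{T:main}.

\section{Discussion}\label{S:disc}
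In this article, we derived the consistency of the SLR estimator from the two residual identities \eqref{E:orth}. Centering removes the distinction between J2R and CIR, and it lets one recursion describe both arms before and after discontinuation. The same residuals then account for the fitted regressions, the hypothetical means and the treatment policy means, so these need no separate arguments. For monotone MAR data the lemma is immediate: there $r_j=R_j\varepsilon_j$, and \eqref{E:orth} follows directly from \eqref{E:model} and \eqref{E:mar}.

Some limitations remain. As in \cite{Yiu}, Assumption~\ref{A:lin} conditions on $D$, so mean outcomes under uninterrupted treatment may not vary with the time of discontinuation, given $X$ and $Z$. The theorem concerns point estimation, and we have not revisited resampling inference. Lastly, the third example shows that SLR can be asymptotically biased when missingness is both intermittent and dependent on observed outcomes. In such trials it is safer to impute from a joint model that conditions on all observed outcomes, as in \cite{Wolbers}.

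\end{document}
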